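\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\fc}{\mathbb{F}}
\newcommand{\Hc}{\mathcal{H}}

\title[Redundancy versus Degree]{Redundancy versus Degree in Polynomial Reconstruction from Magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A frame of $m$ vectors in $\R^n$ or $\C^n$ has a reconstruction formula of degree $d$ if $(xx^*)^{\otimes d}$ is a homogeneous polynomial of degree $d$ in the squared magnitudes of the frame coefficients of $x$. We ask how small $d$ can be. In $\C^n$ no such formula exists when $m<4n-4$. For generic frames with $m=4n-4$ we prove that degree $2n-3$ suffices and that the least degree is $2n-O(\log n)$. More generally, for $1\le r<n$, degree $\lceil (2n-3)/r\rceil$ suffices for generic complex frames with $m\ge (r+1)(2n-r-1)$, and degree $\lceil n/r\rceil$ suffices for generic real frames with $m\ge (r+1)(2n-r)/2$. We give explicit frames that satisfy these bounds. When $n\ll m\ll n^2$ the bounds are asymptotically within a factor $4/e$ of the optimum. The proofs use Dunkl operators.
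\end{abstract}

\maketitle

\section{Introduction}

Let $\{f_1,\ldots,f_m\}$ be a frame for $\R^n$ or $\C^n$, and suppose that a vector $x$ is observed only through the numbers $|\ip{x}{f_k}|^2$. We study closed formulas that recover $x$, up to a global phase, from these numbers.

If the operators $f_kf_k^*$ span the self-adjoint matrices, then $xx^*$ is a linear function of the data \cite{BBCE}. This takes on the order of $n^2$ vectors. With fewer vectors one can multiply $d$ measurements at a time and try to express $(xx^*)^{\otimes d}$ linearly in the products, as Balan proposed in \cite{Bal09}. The introduction of \cite{Bal12} sets the two methods side by side before turning to least squares: one needs many vectors, the other a very large linear system. This suggests asking for the rate of exchange between them. Given $n$ and $m$, what is the least degree $d$ that works?

Three recent lines of work bear on this question. Raicu, Sam, Weyman and Yang \cite{RSWY} proved a theorem on powers of binary forms which gives degree $n-1$ for real Vandermonde frames of $2n-1$ vectors. Yang \cite{Ya} bounded the exponent at which the powers of an ideal with a partially linear resolution become powers of the maximal ideal, a problem from \cite{EHU}. Both concern ordinary homogeneous forms, whereas complex frames lead to bihomogeneous ones. In quantum optics, Banchi, Kolthammer and Kim \cite{BKK} met an equivalent form of the complex problem. They derived a bound by counting dimensions, and conjectured from numerical experiments that with many photons a number of detectors linear in $n$ suffices. A different algebraic inversion method is developed in \cite{KE}.

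Our aim is to find the constants. For generic complex frames with $4n-4$ vectors, the fewest for which any formula exists, we determine the degree up to an additive $O(\log n)$. For $n\ll m\ll n^2$ we determine the degree of generic real and complex frames up to an asymptotic factor $4/e<1.48$. In the setting of \cite{BKK} we obtain the exact number of detectors for $d\ge 2n-3$ photons. The main step shows that, under a condition on the number of variables, Dunkl operators generate all polynomials of bounded degree in each variable from a single monomial.

Section \ref{sec2} sets up the problem and states the results. Section \ref{sec3} proves the theorem on Dunkl operators, and section \ref{sec4} applies it to frames. Section \ref{sec5} gives the lower bounds, and section \ref{sec6} records what remains open.

\section{Background\label{sec2}}

Let $H=\K^n$, where $\K=\R$ or $\C$ and $n\ge2$. For a frame $\fc=\{f_1,\ldots,f_m\}$ put
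\[ \varphi(x)=(\varphi_k(x))_{1\le k\le m},\qquad \varphi_k(x)=|\ip{x}{f_k}|^2 . \]
Let $\Hc_d$ be the complex span of the entries of $(xx^*)^{\otimes d}$. In the real case it consists of the forms of degree $2d$ in $x$. In the complex case it consists of the forms of bidegree $(d,d)$ in $(x,\bar x)$. For a subspace $K\subset\Hc_1$, write $K^d$ for the span of all products of $d$ elements of $K$.

Let $K(\fc)$ be the complex span of the $\varphi_k$. The {\em degree} $d(\fc)$ is the least $d\ge1$ such that
\begin{equation}\label{eq:def}
K(\fc)^d=\Hc_d ,
\end{equation}
and $d(\fc)=\infty$ if there is none. Condition (\ref{eq:def}) says that
\[ (xx^*)^{\otimes d}=\Gamma(\varphi(x))\qquad\text{for all }x\in H \]
for some homogeneous polynomial map $\Gamma$ of degree $d$. A partial trace then gives $\|x\|^{2d-2}xx^*$, and hence $x$ up to a phase.

Condition (\ref{eq:def}) passes from $d$ to $d+1$. Indeed, with $K=K(\fc)$,
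\[ \Hc_{d+1}=\Hc_1K^d=K\,(\Hc_1K^{d-1})\subset K\Hc_d=K^{d+1}. \]
For fixed $d$ it holds exactly when one of finitely many minors is nonzero, and these minors are polynomials in the real coordinates of the frame. Therefore
\[ d_\K(n,m)=\min\{d(\fc):\ \fc\text{ is a frame of $m$ vectors in }\K^n\} \]
is also the degree of a {\em generic} frame, meaning every frame outside a proper real algebraic subset. Adding vectors cannot increase the degree.

\subsection{Existing Results}

A frame of finite degree has $\varphi$ injective up to phase. In the real case injectivity holds if and only if, in every partition of $\fc$ into two sets, one of the sets spans $H$ \cite{BCE}. Equivalent conditions are given in \cite[Theorem 2.4]{Bal12}. In the complex case $4n-4$ generic vectors give injectivity \cite{CEHV}, and explicit frames of that size are constructed in \cite{BH}. Fewer vectors sometimes suffice: Vinzant \cite{Vi} found an injective frame of $11$ vectors in $\C^4$.

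Theorem 1.4 of \cite{RSWY} says that the Foulkes--Howe map
\[ \mathrm{Sym}^d(\mathrm{Sym}^{ab}\C^2)\to \mathrm{Sym}^{ad}(\mathrm{Sym}^b\C^2) \]
is injective for $d\le b$ and surjective for $d\ge b$. With $a=2$ and $b=n-1$ it gives $d_\R(n,2n-1)\le n-1$. We do not use this result.

\subsection{New Reconstruction Results}

\begin{thm}\label{th:C}
Let $1\le r<n$ and $m\ge(r+1)(2n-r-1)$. Then
\[ d_\C(n,m)\le\left\lceil\frac{2n-3}{r}\right\rceil . \]
The bound holds for the following frame. Fix a transcendental $\rho>0$, choose $2(n-j)-1$ distinct points $z$ on the circle $|z|=\rho^j$ for each $0\le j\le r$, and take the vectors $(1,\bar z,\ldots,\bar z^{\,n-1})$.
\end{thm}

\begin{thm}\label{th:R}
Let $1\le r<n$ and $m\ge(r+1)(2n-r)/2$. Then
\[ d_\R(n,m)\le\left\lceil\frac nr\right\rceil . \]
\end{thm}

An explicit real frame is given in subsection \ref{sub:real}. For $r=1$, Theorem \ref{th:R} is weaker by one than the bound from \cite{RSWY}. At redundancy $3$, which is used in the simulations of \cite{Bal12}, it gives degree at most $\lceil n/2\rceil$.

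The next two results show how close these bounds are to the truth.

\begin{thm}\label{th:min}
In the complex case the following hold.
\begin{enumerate}
\item If $m\le4n-5$, then every frame has infinite degree.
\item $d_\C(n,4n-4)\le 2n-3$.
\item If $n\ge25$, then $d_\C(n,4n-4)\ge 2n-2-6\ln(2n)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{th:asy}
If $m/n\to\infty$ and $m/n^2\to0$, then
\[ \Big(\frac e4-o(1)\Big)\frac{n^2}{m}\le d_\R(n,m)\le(1+o(1))\frac{n^2}{m}, \]
\[ (e-o(1))\frac{n^2}{m}\le d_\C(n,m)\le(4+o(1))\frac{n^2}{m}. \]
\end{thm}

In the language of \cite{BKK}, Theorem \ref{th:min} has the following consequence.

\begin{cor}\label{cor:photon}
Suppose that photon counting at the $m$ outputs of one fixed linear interferometer, with vacuum in the unused inputs, determines every mixed state of $d\ge1$ photons in $n\ge2$ modes. Then $m\ge4n-4$. If $d\ge2n-3$, then some interferometer with $m=4n-4$ has this property.
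\end{cor}

\emph{Proof.} The interferometer acts on the $n$ modes as the analysis map of a Parseval frame $\fc$. The operator $E_\alpha$ of the counting outcome $\alpha$, where $|\alpha|=d$, satisfies
\[ \ip{E_\alpha x^{\otimes d}}{x^{\otimes d}}=\frac{d!}{\alpha!}\,\varphi(x)^\alpha . \]
The map $E\mapsto\ip{Ex^{\otimes d}}{x^{\otimes d}}$ is an isomorphism from the operators on $\mathrm{Sym}^d\C^n$ onto $\Hc_d$. So the $E_\alpha$ span all operators, which is the condition for determining every state, exactly when (\ref{eq:def}) holds. Every frame becomes Parseval after an invertible linear change of $x$, and this preserves its degree. Now apply Theorem \ref{th:min}. $\Box$

The dimension count in \cite[(5)]{BKK} is satisfied by $m=2n$ when $d$ is large. For $n\ge3$ it is therefore not a sufficient condition.

\section{Our Approach: Dunkl Operators on Polynomials of Bounded Degree\label{sec3}}

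\subsection{The Operators}

Let $B(N,D)$ be the space of complex polynomials in $t_1,\ldots,t_N$ of degree at most $D$ in each variable. Its highest monomial is $\Omega=(t_1\cdots t_N)^D$. Let $\sigma_{jl}$ exchange $t_j$ and $t_l$. The Dunkl operators with parameter $c$ are
\[ T_j=\frac{\partial}{\partial t_j}-c\sum_{l\ne j}\partial_{jl},\qquad \partial_{jl}=\frac{1-\sigma_{jl}}{t_j-t_l}. \]
For $a>a'$ we have
\begin{equation}\label{eq:dd}
\partial_{jl}(t_j^at_l^{a'})=t_j^{a-1}t_l^{a'}+t_j^{a-2}t_l^{a'+1}+\cdots+t_j^{a'}t_l^{a-1}.
\end{equation}
Exchanging $a$ and $a'$ changes the sign, and for $a=a'$ the result is zero. In all cases the new exponents lie between $\min(a,a')$ and $\max(a,a')-1$. Hence $T_j$ and $T_jt_j$ both preserve $B(N,D)$.

A polynomial is {\em singular} if every $T_j$ annihilates it. We use the following published facts. The parameter $\kappa$ in these references is our $-c$.

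\begin{thm}[\cite{Du89,DJO,Du05}]\label{th:dunkl}
\begin{enumerate}
\item The operators $T_j$ commute.
\item If $c$ is an integer, then every singular polynomial is constant.
\item Let $c=1/2$. An irreducible $S_N$-module of homogeneous singular polynomials of positive degree has type $(N-h,1^h)$ for some $h\ge1$. One of its elements contains a monomial with an exponent equal to $(N+h-1)/2$.
\end{enumerate}
\end{thm}

Part (3) is the main theorem of \cite{Du05}, combined with Theorem 2 and formula (2.1) there.

We also need two standard facts about the irreducible $S_N$-module $M$ of type $\tau$; see \cite{OV}. The content of a box is its column index minus its row index.

\begin{itemize}
\item[(Y1)] The elements $X_j=\sum_{l<j}\sigma_{jl}$ are simultaneously diagonalizable on $M$. Their joint eigenvectors correspond to the standard tableaux of shape $\tau$, and $X_j$ acts by the content of box $j$.
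\item[(Y2)] $M$ has a nonzero $S_q$-fixed vector if and only if $q\le\tau_1$. If $q=\tau_1<N$, the fixed vectors form an irreducible $S_{N-q}$-module of type $(\tau_2,\tau_3,\ldots)$. On this module $\sum_{i\le q}\sigma_{ij}=-1$ for every $j>q$.
\end{itemize}

For the last assertion, note that box $q+1$ of a tableau with first row $1,\ldots,q$ has content $-1$, and conjugate by $S_{N-q}$.

For the rest of this section $c=1/r$, where $r\ge1$ is an integer. Our goal is the following result.

\begin{thm}\label{th:cyc}
Let $c=1/r$, $D\ge1$ and $1\le N\le rD+1$. Then
\[ B(N,D)=\C[T_1,\ldots,T_N]\,\Omega . \]
\end{thm}

\subsection{An Invariant Subspace}

Let $D\ge1$. For distinct numbers $s_1,\ldots,s_D$ put
\[ u_0(t)=\prod_{i=1}^D(t-s_i),\qquad u_i(t)=\frac{u_0(t)}{t-s_i}\quad(1\le i\le D). \]
For a labelling $\gamma:\{1,\ldots,N\}\to\{0,\ldots,D\}$ let $n_i$ be the number of occurrences of the label $i$, and put
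\[ \Psi_\gamma=\prod_{j=1}^Nu_{\gamma(j)}(t_j)\in B(N,D). \]
Call $\gamma$ {\em admissible} if $n_i\le r$ for all $i\ge1$. Let $W$ be the span of the $\Psi_\gamma$ over all admissible $\gamma$ and all choices of distinct $s_i$.

\begin{lemma}\label{lem:W}
Fix $j$, and let $\gamma^i$ be $\gamma$ with the label of $j$ changed to $i$. If $\gamma(j)=0$, then
\begin{equation}\label{eq:T0}
T_j\Psi_\gamma=\sum_{i\ge1}(1-cn_i)\Psi_{\gamma^i}.
\end{equation}
If $\gamma(j)=a\ge1$, then
\begin{equation}\label{eq:Ta}
T_j\Psi_\gamma=-c\frac{\partial\Psi_\gamma}{\partial s_a}
+\sum_{i\ge1,\ i\ne a}\frac{\Psi_\gamma-(1-cn_i)\Psi_{\gamma^i}-c\sum_{\gamma(l)=i}\sigma_{jl}\Psi_\gamma}{s_a-s_i}.
\end{equation}
Consequently $W$ contains $\Omega$ and is invariant under every $T_j$.
\end{lemma}

\emph{Proof.} Formula (\ref{eq:T0}) follows from $u_0'=\sum_{i\ge1}u_i$ and
\begin{equation}\label{eq:u0ui}
\partial_{jl}\big(u_0(t_j)u_i(t_l)\big)=u_i(t_j)u_i(t_l)\qquad(i\ge1).
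\end{equation}
For (\ref{eq:Ta}), put
\[ u_{ai}=\frac{u_0}{(t-s_a)(t-s_i)}=\frac{u_a-u_i}{s_a-s_i}. \]
Since $u_a'=\sum_{i\ne a}u_{ai}$, the derivative in $t_j$ contributes $\sum_{i\ne a}(\Psi_\gamma-\Psi_{\gamma^i})/(s_a-s_i)$.

For each $l\ne j$ we now collect, in $T_j\Psi_\gamma+c\,\partial\Psi_\gamma/\partial s_a$, the term $-c\,\partial_{jl}\Psi_\gamma$ and the term in which $\partial/\partial s_a$ falls on the factor in $t_l$. If $\gamma(l)=a$, both vanish. If $\gamma(l)=0$, they cancel by (\ref{eq:u0ui}). If $\gamma(l)=i\notin\{0,a\}$, then
\[ \partial_{jl}\big(u_a(t_j)u_i(t_l)\big)=(s_i-s_a)u_{ai}(t_j)u_{ai}(t_l),\qquad \frac{\partial u_i}{\partial s_a}=-u_{ai}. \]
Because $u_a+(s_i-s_a)u_{ai}=u_i$, the two terms together replace the factors in $t_j,t_l$ by $-c\,u_i(t_j)u_{ai}(t_l)$. Their sum is thus $c(\Psi_{\gamma^i}-\sigma_{jl}\Psi_\gamma)/(s_a-s_i)$. This proves (\ref{eq:Ta}).

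The space $W$ has finite dimension, so it contains limits and $s$-derivatives of its generators. Letting $s\to0$ with $\gamma=0$ gives $\Omega\in W$. If $\gamma$ is admissible and $\gamma^i$ is not, then $n_i=r$, so the coefficient $1-cn_i$ vanishes. Hence $T_jW\subset W$. $\Box$

\subsection{Symmetric Functionals}

The next lemma exchanges the parameter $1/r$ for the integer $r$. This duality, through the kernel $\prod(t_j-s_i)$, is familiar from the theory of Jack polynomials \cite[Chapter VI]{Mac}.

\begin{lemma}\label{lem:sym}
Let $D\ge1$, and let $\Lambda$ be an $S_N$-invariant functional on $B(N,D)$ that vanishes on $T_1B(N,D)$. Then $\Lambda$ vanishes on every monomial other than $\Omega$.
\end{lemma}

\emph{Proof.} Let $\Phi(s)=\Lambda(\prod_ju_0(t_j))$. This is a symmetric polynomial in $s_1,\ldots,s_D$. Write $\Phi_a=\partial\Phi/\partial s_a$. If $\gamma(1)=a\ge1$ and all other labels are $0$, then $\Lambda(\Psi_\gamma)=-\Phi_a/N$. Applying $\Lambda$ to (\ref{eq:T0}) and (\ref{eq:Ta}) gives
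\[ \sum_a\Phi_a=0,\qquad \frac{\partial\Phi_a}{\partial s_a}-r\sum_{i\ne a}\frac{\Phi_a-\Phi_i}{s_a-s_i}=0 . \]
Let $\tilde T_a$ be the Dunkl operators in the variables $s$ with parameter $r$. The two equations say that $\sum_a\tilde T_a\Phi=0$ and $\tilde T_a^2\Phi=0$. So every power sum of the $\tilde T_a$ annihilates $\Phi$. Hence so does every symmetric polynomial in the $\tilde T_a$ without constant term.

Suppose $\Phi$ has a nonzero homogeneous component of degree $k\ge1$. By Theorem \ref{th:dunkl}(2), applied $k$ times, some monomial of degree $k$ in the $\tilde T_a$ sends that component to a nonzero constant. Its average over $S_D$ does the same, which is a contradiction.

Thus $\Phi$ is the constant $\Lambda(\Omega)$. The products $\prod_ju_0(t_j)$ span the symmetric elements of $B(N,D)$, and each contains $\Omega$ with coefficient $1$. So $\Lambda$ is $\Lambda(\Omega)$ times the coefficient of $\Omega$. $\Box$

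\subsection{Removing the Extreme Exponents}

Let $\pi$ be an $S_N$-equivariant linear map from $B(N,D)$ to an $S_N$-module. Call $\pi$ {\em closed} if it vanishes on every $T_jB(N,D)$. Call it {\em strongly closed} if it also vanishes on every $T_jt_jB(N,D)$. A monomial {\em survives} if its image under $\pi$ is nonzero.

\begin{lemma}\label{lem:top}
Let $D\ge1$ and let $\pi\ne0$ be closed. Let $p$ be the least number of exponents equal to $D$ in a surviving monomial, and suppose $N'=N-p\ge1$. Then
\[ \pi'(F)=\pi(F\omega),\qquad \omega=(t_{N'+1}\cdots t_N)^D, \]
is a nonzero strongly closed map on $B(N',D-1)$.
\end{lemma}

\emph{Proof.} The map $\pi'$ is $S_{N'}$-equivariant, and it is nonzero by the choice of $p$. Let $j\le N'$,and let $G$ be $F$ or $t_jF$ with $F\in B(N',D-1)$. Then $G\omega\in B(N,D)$. If $T_j'$ denotes the Dunkl operator in $N'$ variables, then
\[ T_j(G\omega)=(T_j'G)\,\omega-c\sum_{l>N'}\partial_{jl}(G\omega). \]
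By (\ref{eq:dd}), each monomial in the last sum has fewer than $p$ exponents equal to $D$. Applying $\pi$ gives $\pi'(T_j'G)=0$. $\Box$

For $\nu,h\ge0$ let $\tau(\nu,h)$ be the partition with first row $r(\nu+1)+1$, followed by $h$ rows of length $r+1$. It determines $\nu$ and $h$, and
\begin{equation}\label{eq:size}
|\tau(\nu,h)|=r(\nu+h+1)+h+1 .
\end{equation}
The next proof tests the elements $X_j$ on extreme monomials. Dunkl used this device in \cite{Du05} for the common kernel of the $T_j$. Here it is applied to their cokernel on $B(N,D)$.

\begin{lemma}\label{lem:stair}
Let $N\ge1$ and $D\ge0$, and let $\pi$ be a strongly closed map from $B(N,D)$ onto an irreducible module $M$. Then $M$ has type $\tau(\nu,h)$ for some $\nu,h$ with $\nu+h=D$. Moreover, some surviving monomial has all its exponents at least $\nu$.
\end{lemma}

\emph{Proof.} We use induction on $D$, for all $N$ at once. Define $p$ as in Lemma \ref{lem:top}.

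If $p=N$, which is always so when $D=0$, then $\Omega$ survives and $M$ is trivial. Since $T_1t_1\Omega=(D+1-c(N-1))\Omega$, we get $N=r(D+1)+1$. The claim holds with $\nu=D$ and $h=0$.

Now let $p<N$, and use the notation of Lemma \ref{lem:top}. Let $M'$ be an irreducible summand of the image of $\pi'$. The induction hypothesis applies to $\pi'$ followed by an equivariant projection onto $M'$. So $M'$ has type $\tau(\nu,h)$, where
\begin{equation}\label{eq:Np}
\nu+h=D-1,\qquad N'=rD+h+1 ,
\end{equation}
and some monomial with all exponents at least $\nu$ survives under $\pi$. There are three cases.

\smallskip
{\em Case 1: $p\ge1$.} Let $v=F\omega$, where $F$ is a monomial of $B(N',D-1)$, and let $j>N'$. For $l>N'$ with $l\ne j$ we have $\partial_{jl}(t_jv)=v$. For $l\le N'$, formula (\ref{eq:dd}) gives $v+\sigma_{jl}v$ plus monomials with fewer than $p$ exponents equal to $D$. Therefore $\pi(T_jt_jv)=0$ reads
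\[ \sum_{l\le N'}\sigma_{jl}\,\pi(v)=\chi\,\pi(v),\qquad \chi=r(D+1)-(p-1)-N'=r-h-p . \]
Permutations of the last $p$ variables fix $v$. So $X_{N'+i}$ acts on $M'$ by $\chi+i-1$ for $1\le i\le p$. By (Y1), the type of $M$ is obtained from $\tau(\nu,h)$ by adding boxes of contents $\chi,\chi+1,\ldots,\chi+p-1$, in this order.

A box that can be added to an existing row of $\tau(\nu,h)$ has content at least $r$, whereas $\chi<r$. So the first box starts a new row. Thus $\chi=-(h+1)$, which gives $p=r+1$. The remaining boxes continue this row, because the addable boxes of a partition have distinct contents. Hence $M$ has type $\tau(\nu,h+1)$, as required.

\smallskip
{\em Case 2: $p=0$ and $h=0$.} Here $M=M'$ is trivial. By Lemma \ref{lem:sym} only $\Omega$ can survive, which contradicts $p=0$.

\smallskip
{\em Case 3: $p=0$ and $h\ge1$.} Here $M=M'$ has type $\tau(\nu,h)$. We reach a contradiction by removing its first row.

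Let $\nu^*$ be the largest integer such that some surviving monomial has all exponents at least $\nu^*$. Then $\nu^*\ge\nu$. Among such monomials choose $v$ with the least number $q\ge1$ of exponents equal to $\nu^*$. We may assume these belong to $t_1,\ldots,t_q$.

For $l>q$, each monomial of $\partial_{1l}(t_1v)$ has all exponents at least $\nu^*$, and only $q-1$ of them equal to $\nu^*$. It therefore does not survive, and
\[ 0=\pi(T_1t_1v)=\big(\nu^*+1-c(q-1)\big)\pi(v). \]
So $q=r(\nu^*+1)+1$. Since $\pi(v)$ is fixed by $S_q$, (Y2) gives $q\le r(\nu+1)+1$. Hence $\nu^*=\nu$, and $q$ is the length of the first row of $\tau(\nu,h)$.

For $F\in B(N-q,h)$, in the variables $t_{q+1},\ldots,t_N$, put
\[ \pi''(F)=\pi(\theta F),\qquad \theta=(t_1\cdots t_q)^\nu(t_{q+1}\cdots t_N)^{\nu+1}. \]
This is defined because $\nu+1+h=D$, and it is nonzero because $v$ survives. By (Y2) it maps onto an irreducible $S_{N-q}$-module of type $\tau(0,h-1)$.

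We claim that $\pi''$ is strongly closed. Let $j>q$, let $G$ be $F$ or $t_jF$ for a monomial $F\in B(N-q,h)$, and put $w=\theta G/t_j$. If $T_j''$ is the Dunkl operator in the last $N-q$ variables, then
\begin{equation}\label{eq:bottom}
T_j(\theta G)=\theta\,T_j''G+(\nu+1)w-c\sum_{i\le q}\partial_{ji}(\theta G).
\end{equation}
The map $\pi$ annihilates the left side. It suffices to show that it annihilates the sum of the last two terms.

If $t_j$ does not divide $G$, then $\partial_{ji}(\theta G)=w$ for $i\le q$. In this case $w$ is symmetric in $q+1$ variables, so $\pi(w)=0$ by (Y2).

If $t_j$ divides $G$, then $\partial_{ji}(\theta G)$ equals $w+\sigma_{ij}w$ plus monomials that have all exponents at least $\nu$ and only $q-1$ equal to $\nu$. The latter do not survive. Since $\pi(w)$ is fixed by $S_q$, (Y2) shows that the last two terms of (\ref{eq:bottom}) have image
\[ \big(\nu+1-c(q-1)\big)\pi(w)=0 . \]

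This proves the claim. As $h<D$, the induction hypothesis applies to $\pi''$. It requires the two parameters of $\tau(0,h-1)$ to add up to $h$, which is false. $\Box$

\medskip
\emph{Proof of Theorem \ref{th:cyc}.} Write $B=B(N,D)$. We first show that
\begin{equation}\label{eq:coker}
B=\C\,\Omega+\sum_jT_jB .
\end{equation}
If not, there is a closed map $\pi$ onto an irreducible module $M$ with $\pi(\Omega)=0$. Then $p<N$ in Lemma \ref{lem:top}. By Lemma \ref{lem:stair} and (\ref{eq:size}), an irreducible summand of the image of $\pi'$ has type $\tau(\nu,h)$ with $N-p=rD+h+1$. Since $N\le rD+1$, this forces $p=h=0$. So $M$ is trivial, and Lemma \ref{lem:sym} gives $\pi=0$, a contradiction.

By (\ref{eq:coker}), every homogeneous element of $B$ of degree $k<ND$ has the form $\sum_jT_jF_j$ with $F_j\in B$ of degree $k+1$. Downward induction on $k$ finishes the proof. $\Box$

Together with Lemma \ref{lem:W}, this gives the statement we need.

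\begin{cor}\label{cor:W}
If $D\ge1$ and $1\le N\le rD+1$, then $W=B(N,D)$.
\end{cor}

\section{Two Families of Frames\label{sec4}}

\subsection{The Complex Case}

Put $b=n-1$, and regard $x=(x_0,\ldots,x_b)$ and $\bar x$ as independent variables. Set
\[ P(z)=\sum_{i=0}^bx_iz^i,\qquad Q(z)=\sum_{i=0}^b\bar x_iz^{b-i}. \]
Let $K_0\subset\Hc_1$ be the span of the forms $P(s)Q^{(j)}(s)$ with $s\in\C$ and $0\le j\le r$. Differentiating in $s$ shows, by induction on $i$, that $K_0$ contains $P^{(i)}(s)Q^{(j)}(s)$ whenever $i+j\le r$.

\begin{lemma}\label{lem:K0}
If $rd\ge2n-3$, then $K_0^d=\Hc_d$.
\end{lemma}

\emph{Proof.} A form in $\Hc_d$ is determined by its values at monic polynomials
\[ P(z)=\prod_{j=1}^b(z-t_j),\qquad Q(z)=\prod_{j=b+1}^{2b}(z-t_j). \]
A symmetric polynomial has degree at most $d$ in each variable exactly when it has degree at most $d$ in the elementary symmetric polynomials. So this substitution identifies $\Hc_d$ with the $(S_b\times S_b)$-invariant part of $B(2b,d)$.

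Let $\Lambda$ be an $(S_b\times S_b)$-invariant functional on $B(2b,d)$ that vanishes on $K_0^d$. We must show that $\Lambda=0$. Fix distinct $s_1,\ldots,s_d$ and put
\[ g(t)=\prod_{i=1}^d(t-s_i-\epsilon_i),\qquad \tilde g(t)=\prod_{i=1}^d(t-s_i-\tilde\epsilon_i). \]
Consider
\[ Z=\Lambda\Big(\prod_{j\le b}g(t_j)\prod_{j>b}\tilde g(t_j)\Big)
=\Lambda\Big(\prod_{i=1}^dP(s_i+\epsilon_i)\,Q(s_i+\tilde\epsilon_i)\Big). \]
A Taylor coefficient of order at most $r$ in each pair $(\epsilon_i,\tilde\epsilon_i)$ is a value of $\Lambda$ on $K_0^d$, so it vanishes. Hence $Z$ lies in the ideal $\sum_i(\epsilon_i,\tilde\epsilon_i)^{r+1}$ of $\C[[\epsilon,\tilde\epsilon]]$.

By Lagrange interpolation, $g=u_0+\sum_{i\ge1}a_iu_i$ and $\tilde g=u_0+\sum_{i\ge1}\tilde a_iu_i$, where
\[ a_i=\frac{g(s_i)}{u_i(s_i)}=-\epsilon_i\prod_{k\ne i}\Big(1-\frac{\epsilon_k}{s_i-s_k}\Big), \]
and similarly for $\tilde a_i$. Thus $(a,\tilde a)$ is another system of formal coordinates, and $a_i,\tilde a_i$ are unit multiples of $\epsilon_i,\tilde\epsilon_i$. It follows that $Z\in\sum_i(a_i,\tilde a_i)^{r+1}$.

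Let $\gamma$ be an admissible labelling. Suppose it uses the label $i\ge1$ exactly $\alpha_i$ times among the first $b$ indices and $\tilde\alpha_i$ times among the last $b$. By the invariance of $\Lambda$, the coefficient of $a^\alpha\tilde a^{\tilde\alpha}$ in $Z$ is a positive multiple of $\Lambda(\Psi_\gamma)$. This coefficient is zero, because $\alpha_i+\tilde\alpha_i\le r$ for all $i$. So $\Lambda$ vanishes on $W$. Since $2b\le rd+1$, Corollary \ref{cor:W} gives $\Lambda=0$. $\Box$

We now obtain $K_0$ as a limit of spaces $K(\fc)$. The idea of sampling the modulus of a polynomial on circles is taken from \cite{BH}.

\medskip
\emph{Proof of Theorem \ref{th:C}.} The frame in the statement has
\[ \sum_{j=0}^r\big(2(n-j)-1\big)=(r+1)(2n-r-1) \]
vectors, and its measurements are values of $|P|^2$. Let $K=K(\fc)$ and $\lambda=\rho^2$. On the $j$th circle,
\[ |P(\rho^j\zeta)|^2=\sum_{|\kappa|\le b}\zeta^\kappa\rho^{j\kappa}A_{\kappa,j},\qquad
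A_{\kappa,j}=\sum_i\lambda^{ij}x_{i+\kappa}\bar x_i\qquad(|\zeta|=1). \]
The sum defining $A_{\kappa,j}$ has $n-|\kappa|$ terms.

We show by induction on $j\le r$ that every $A_{\kappa,j}$ lies in $K$. If $n-|\kappa|\le j$, the forms $A_{\kappa,0},\ldots,A_{\kappa,j-1}$ span all the monomials $x_{i+\kappa}\bar x_i$, by a Vandermonde determinant. So $A_{\kappa,j}\in K$ for these $\kappa$. The remaining frequencies are $2(n-j)-1$ consecutive integers, and the samples on the $j$th circle determine their coefficients linearly.

Taking linear combinations, we find that $K$ contains
\begin{equation}\label{eq:forms}
\sum_i\Big(\frac{\lambda^i-1}{\lambda-1}\Big)^jx_{i+\kappa}\bar x_i,\qquad|\kappa|\le b,\quad0\le j\le r .
\end{equation}
The coefficients of these forms are integer polynomials in $\lambda$. At $\lambda=1$ the forms become the coefficients of $P(z)\,(b-z\,d/dz)^jQ(z)$ for $0\le j\le r$, and these span $K_0$.

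Let $d=\lceil(2n-3)/r\rceil$, and expand the $d$-fold products of the forms (\ref{eq:forms}) in the monomial basis of $\Hc_d$. By Lemma \ref{lem:K0}, some minor of order $\dim\Hc_d$ is nonzero at $\lambda=1$. This minor is an integer polynomial, so it is nonzero at every transcendental $\lambda$. Hence $K^d=\Hc_d$. $\Box$

\subsection{The Real Case}\label{sub:real}

Here the Dunkl operators act on the sampling points. The invariance of the ideal in the next proof is known; see \cite{Fe}. We include the short verification.

\begin{lemma}\label{lem:pairs}
Suppose $F\in B(2d,d-1)$ vanishes whenever its $2d$ variables can be split into $d$ pairs of equal values. Then $F=0$.
\end{lemma}

\emph{Proof.} Let $I$ be the space of all such $F$. It is graded and $S_{2d}$-invariant, and it contains no nonzero constant. Take $c=1/2$ and $F\in I$.

Consider the linear subspace defined by one pairing, and let $j$ be paired with $l$. On this subspace $\partial_{jk}F=0$ for $k\ne j,l$, because the numerator vanishes identically there and the denominator does not. Also $\partial_{jl}F=\partial F/\partial t_j-\partial F/\partial t_l$ there. Thus, on the subspace,
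\[ T_jF=\frac12\Big(\frac{\partial F}{\partial t_j}+\frac{\partial F}{\partial t_l}\Big)=0, \]
since this is a tangential derivative. Hence $T_jI\subset I$.

If $I\ne0$, its component of lowest degree is a module of singular polynomials of positive degree. By Theorem \ref{th:dunkl}(3), one of them contains an exponent $(2d+h-1)/2\ge d$. This is impossible in $B(2d,d-1)$. $\Box$

\medskip
\emph{Proof of Theorem \ref{th:R}.} Let $d=\lceil n/r\rceil$ and write $n=k_1+\cdots+k_r$ with $1\le k_i\le d$. Identify $x\in\R^n$ with a tuple $(P_1,\ldots,P_r)$ of real polynomials with $\deg P_i<k_i$. For each pair $i\le j$, take the frame vectors that represent the functionals
\[ x\mapsto P_i(s)+P_j(s),\qquad s=1,2,\ldots,k_i+k_j-1 . \]
Their number is $\sum_{i\le j}(k_i+k_j-1)=(r+1)(2n-r)/2$. By interpolation, the vectors with $i=j$ put every $P_i(s)^2$ in $K=K(\fc)$. The others then put every $P_i(s)P_j(s)$ in $K$, for all $s\in\C$.

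Let $\Lambda$ be a functional on $\Hc_d$ that vanishes on $K^d$. For any indices $i_1,\ldots,i_{2d}$, the polynomial
\[ F(t)=\Lambda\big(P_{i_1}(t_1)\cdots P_{i_{2d}}(t_{2d})\big) \]
satisfies the hypothesis of Lemma \ref{lem:pairs}, so it is zero. These products span $\Hc_d$. Therefore $\Lambda=0$. $\Box$

\section{The Lower Bounds\label{sec5}}

There are two obstructions to a formula of degree $d$. The first does not depend on $d$. It is the standard criterion for a linear projection to be an embedding, and the same matrices of rank two are used in \cite{CEHV}.

\begin{lemma}\label{lem:rank2}
A frame has finite degree if and only if there is no nonzero complex matrix $X$ of rank at most two, symmetric in the real case, with $f_k^*Xf_k=0$ for all $k$.
\end{lemma}

\emph{Proof.} In the real case all matrices below are complex symmetric. Put $\mathcal A(X)=(f_k^*Xf_k)_k$. An identity $\Gamma(\mathcal A(xx^*))=(xx^*)^{\otimes d}$ is polynomial in $x$ and $\bar x$, so it extends to all complex matrices of rank at most one.

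Suppose the degree is finite and $X\in\ker\mathcal A$ has rank at most two. Write $X=X_1-X_2$ with $X_1,X_2$ of rank at most one. Then $X_1^{\otimes d}=X_2^{\otimes d}$ for two consecutive values of $d$, and so $X=0$.

Conversely, secant and tangent lines of the projective variety $V$ of rank one matrices consist of matrices of rank at most two. If $\ker\mathcal A$ avoids them, then $\mathcal A$ embeds $V$ in $\mathbb P^{m-1}$. By Serre's vanishing theorem, forms of large degree $d$ on $\mathbb P^{m-1}$ restrict onto $H^0(V,\mathcal O(d))=\Hc_d$. $\Box$

\begin{remark}
In the real case write $X=uv^T+vu^T$. The equations become $(f_k^Tu)(f_k^Tv)=0$, and they have a solution with $u,v\ne0$ exactly when $\fc$ splits into two sets that do not span. So a real frame has finite degree if and only if it is injective. This fails in the complex case: by Theorem \ref{th:min}(1), Vinzant's injective frame has infinite degree.
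\end{remark}

The second obstruction is a count of dimensions. If (\ref{eq:def}) holds, then
\begin{equation}\label{eq:count}
\binom{m+d-1}{d}\ge\dim\Hc_d=
\begin{cases}\binom{n+2d-1}{2d}&\text{in the real case,}\\[1mm]
\binom{n+d-1}{d}^2&\text{in the complex case.}\end{cases}
\end{equation}

\emph{Proof of Theorem \ref{th:min}.} (1) The complex $n\times n$ matrices of rank at most two form an algebraic cone of dimension $4n-4$. It contains a nonzero solution of any $4n-5$ homogeneous linear equations. Apply Lemma \ref{lem:rank2}.

(2) This is Theorem \ref{th:C} with $r=1$.

(3) Put $b=n-1$ and
\[ \beta(d)=\binom{4b+d-1}{d}\Big/\binom{b+d}{d}^2 . \]
For $b\le d\le2b$ we have
\[ \frac{\beta(d)}{\beta(d-1)}=\frac{d(4b+d-1)}{(b+d)^2}\ge\frac65 . \]
Indeed, $5d(4b+d-1)-6(b+d)^2$ is concave in $d$. Its values at the endpoints are $b^2-5b$ and $6b^2-10b$, and both are nonnegative. Vandermonde's identity and the log-concavity of binomial coefficients give
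\[ \beta(2b)\le\binom{3b}{b}^{-2}\sum_{j=0}^{2b}\binom{3b}{j}\binom{3b}{2b-j}\le2b+1 . \]

Let $d=\max\{b,\,d_\C(n,4n-4)\}$. Then $d\le2b$ by (2), and (\ref{eq:count}) gives
\[ 1\le\beta(d)\le(2b+1)(5/6)^{2b-d}. \]
Since $\ln(6/5)>1/6$, we obtain $d\ge2b-6\ln(2n)$. For $n\ge25$ the right side exceeds $b$, so $d=d_\C(n,4n-4)$. $\Box$

\medskip
\emph{Proof of Theorem \ref{th:asy}.} For the upper bounds, take $r=\lfloor m/n\rfloor-1$ in Theorem \ref{th:R} and $r=\lfloor m/(2n)\rfloor-1$ in Theorem \ref{th:C}. In both cases $r\to\infty$ and $n/r\to\infty$, so rounding is negligible.

In particular, the generic degree $d$ is $o(n)$, and hence $o(m)$. The left side of (\ref{eq:count}) is at most $(m+d)^d/d!$. The right side is at least $n^{2d}/(2d)!$ in the real case and $n^{2d}/(d!)^2$ in the complex case. Therefore
\[ m+d\ge n^2\Big(\frac{d!}{(2d)!}\Big)^{1/d}\qquad\text{or}\qquad m+d\ge\frac{n^2}{(d!)^{1/d}}, \]
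respectively. Since $m=o(n^2)$, this forces $d\to\infty$. By Stirling's formula the right sides are $(e/4+o(1))\,n^2/d$ and $(e+o(1))\,n^2/d$. $\Box$

\section{Conclusions\label{sec6}}

A complex frame needs at least $4n-4$ vectors to have a polynomial reconstruction formula, and for a generic frame of that size the least degree is $2n-O(\log n)$. For $n\ll m\ll n^2$, the degree of a generic real or complex frame is determined within an asymptotic factor $4/e$.

We have not closed either gap. It is natural to ask whether, once $m\ge2n-1$ in the real case or $m\ge4n-4$ in the complex case, the generic degree is the least $d$ allowed by (\ref{eq:count}). Our upper bounds cover generic frames and the two explicit families, not every frame of finite degree. They concern exact data and do not control the size of the coefficients of $\Gamma$, so the behavior of these formulas in noise is also open.

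\end{document}
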